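# Multiple Imputations Particle Filters: A Divergence Threshold That Does Not Depend on the Number of Imputations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multiple imputations particle filter (MIPF) of Zhang *et al.* converges at each fixed time as the numbers of particles and imputations grow. In this paper, we determine how far this guarantee extends in time. We first consider the infinite-particle filter in linear Gaussian models started in steady state, with independent dropout patterns and a rank condition on the sensors. Its stability is governed by a Lyapunov exponent $\lambda$ that does not depend on the number $M$ of imputations. The error is tight if $\lambda<0$, and it grows almost surely at exponential rate $\lambda$ if $\lambda>0$. For every missing rate in $(0,1)$, we construct a model with $\lambda>0$ whose signal is white noise. Given $\varepsilon>0$, this model can be chosen so that the infinite-particle filter loses the signal by time $M^{1+\varepsilon}$. The exponent one is optimal: with bounded likelihoods and exponentially tailed observations, that filter is accurate until time $M^{1-\varepsilon}$. Finally, in our example with $M$ fixed and finitely many particles, the time-averaged mass assigned to any bounded interval tends to zero as the particle number and the horizon grow.**

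***Index Terms*—Particle filter, multiple imputations, missing data, filter divergence, Lyapunov exponent, lower bound.**

## I. Introduction

A recursive filter is run for many steps with a fixed computational budget, so its accuracy over long horizons matters as much as its convergence at one instant. The MIPF [1] handles an absent reading by drawing $M$ replacements, updating on each, and averaging the resulting posteriors. Extending the method of [2], the analysis in [1] gives convergence at each fixed time for a Feller transition kernel and a bounded, continuous, positive likelihood. The simulations in [1] also show that additional imputations stop helping at high missing rates.

For ordinary particle filters, long horizons are well studied. Bootstrap filters for ergodic signals converge uniformly in time average, provided that the particle system is tight [3]. Under the conditions of [4] and [5], a number of particles logarithmic in the horizon controls an entire trajectory. Exponential escape is known for particle systems with unstable dynamics [6] and for certain ensemble Kalman filters [7]. Those failures involve a finite ensemble, whereas the one studied here occurs with exact Bayes updates.

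Another line of work concerns linear systems with lost readings. The optimal filter has a critical loss rate for mean square stability [8], although its covariance can remain tight beyond that rate [9]. Estimators that switch between precomputed gains are studied in [10]. With $M=1$ and infinitely many particles, the MIPF is such an estimator with added noise. Its error is then a random affine recursion of the kind treated in [11]. For $M\ge2$, the filter is a mixture of exponentially many Gaussians whose weights respond to the data, and one might expect this to improve its stability.

In this paper, we show that the threshold does not move. The results are as follows.

1. For the infinite-particle filter in linear Gaussian models satisfying (A1)–(A3) below, one exponent $\lambda$ separates tightness from almost sure exponential divergence for every $M$. If $\lambda>0$, even $\exp(e^{ct})$ imputations at time $t$, with $c<\lambda$, leave a positive probability of divergence (Theorem 1).
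2. Divergence can occur at any missing rate in $(0,1)$ with an independent, identically distributed (iid) signal. In suitable models of this kind, the infinite-particle filter fails by time $M^{1+\varepsilon}$ (Theorem 2). A general upper bound matches this exponent (Theorem 3).
3. In the same example, the finite-particle filter with any fixed $M$ fails even in time average as the number of particles grows (Theorem 4).

The example satisfies the Feller and likelihood hypotheses of [1, Theorem 1]. That theorem therefore has no time-uniform version under those hypotheses.

The main step is to show that the mixture stays narrow however far it is from the true state. It uses the principle that a random linear tilt concentrates a measure, familiar from stochastic localization [12]. The upper bound adapts the auxiliary-variable construction of [13] and a relative entropy calculation from channel resolvability [14].

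Section II states the problem, and Section III describes the filter. Section IV proves the threshold. Section V presents the example and its consequences, and Section VI concludes.

**Notation**

| Symbol | Meaning |
|---|---|
| $M$, $N$ | numbers of imputations and particles |
| $R_t$ | set of sensors available at time $t$ |
| $Y_t$, $Z_t$ | available and missing readings |
| $Z_t^j$ | $j$th imputation |
| $\psi_t$ | optimal filter |
| $\pi_t^N$, $\pi_t$ | MIPF with $N$ particles and with $N=\infty$ |
| $\hat X_t$ | mean of $\pi_t$ |
| $\Vert\pi-\psi\Vert$ | total variation distance, in $[0,1]$ |
| $C$ | constant depending on the model, which may change between lines |

## II. Problem Formulation

Let $X_t\in\mathbb R^d$ be a Markov chain with kernel $K$. Finitely many sensors produce conditionally independent readings, which form a vector $U_t\in\mathbb R^{d_u}$. For a set $r$ of sensors, $g_r(\cdot\mid x)$ is the joint density of their readings, assumed bounded, continuous and positive. The complement of $r$ is $\bar r$.

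The patterns $R_t$ are iid and independent of the signal and the readings. The optimal filter $\psi_t$ is the law of $X_t$ given $(R_s,Y_s)_{s\le t}$.

Our lower bounds concern the model

$$X_t=AX_{t-1}+W_t,\qquad U_t=HX_t+V_t, \tag{1}$$

with independent noises $W_t\sim\mathcal N(0,Q)$ and $V_t\sim\mathcal N(0,\Gamma)$. Here $\Gamma\succ0$ has one diagonal block per sensor. Let $H_r$ and $\Gamma_r$ be the parts belonging to $r$. Given a covariance $P$, put $\Sigma=APA^\top+Q$ and

$$S_r=H_r\Sigma H_r^\top+\Gamma_r,\qquad G_r=\Sigma H_r^\top S_r^{-1},$$

$$F_r=(I-G_rH_r)A,\qquad P_r=(I-G_rH_r)\Sigma .$$

For the empty pattern, $F_\emptyset=A$ and $P_\emptyset=\Sigma$. For the complete pattern we write $F$ and $G$. We assume:

- **(A1)** $P\succ0$ solves the complete-data Riccati equation, that is, $P_r=P$ for the complete pattern. The spectral radius of $F$ is below one, and $X_0\sim\pi_0=\mathcal N(0,P)$.
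- **(A2)** The complete pattern has positive probability.
- **(A3)** $\ker(H_rA)=\ker A$ for every nonempty pattern $r$ of positive probability.

Condition (A3) holds, for example, if each such $H_r$ has full column rank.

Extend $(R_t)$ to a two-sided iid sequence and define

$$\Phi_{t,n}=F_{R_t}\cdots F_{R_{n+1}},\qquad \lambda=\lim_{t\to\infty}\frac1t\log\|\Phi_{t,0}\|.$$

The limit exists almost surely and is a constant in $[-\infty,\infty)$ [15]. It does not involve $M$.

## III. Multiple Imputations and Gaussian Mixtures

### A. MIPF Algorithm

We use the recursion of [1, Sec. IV]. As in [1, Sec. V], the imputations share one particle set and the pooled measure is carried to the next step.

First form the prediction $\pi_{t-1}K$. For finite $N$, replace it by the empirical measure of $N$ independent draws. Multiply by $g_{R_t}(Y_t\mid x)$ and normalize to obtain $\tilde\pi_t$. If no reading is missing, set $\pi_t=\tilde\pi_t$. Otherwise draw $Z_t^1,\dots,Z_t^M$ independently from

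$$h_t(z)=\int g_{\bar R_t}(z\mid x)\,\tilde\pi_t(dx),$$

and set

$$\pi_t(dx)=\frac1M\sum_{j=1}^M\frac{g_{\bar R_t}(Z_t^j\mid x)}{h_t(Z_t^j)}\,\tilde\pi_t(dx). \tag{2}$$

Averaging (2) over the imputations returns $\tilde\pi_t$. We call this *mean preservation*. Until Section V-C we take $N=\infty$.

### B. Mixture Representation

*Lemma 1:* Under (A1), $\pi_t$ is a finite mixture of laws $\mathcal N(m,P)$. Let $\mathcal M_t$ be its set of centers and $\nu_t$ their weights. For $r=R_t$, put

$$\tilde\nu_t(m)\propto\nu_{t-1}(m)\,\mathcal N(Y_t;H_rAm,S_r).$$

The imputations can be generated so that

$$\mathcal M_t=\{Fm+(F_r-F)m_t^j+G_rY_t+\zeta_t^j:\ m\in\mathcal M_{t-1},\ j\le M\}. \tag{3}$$

Here the $m_t^j$ are iid with law $\tilde\nu_t$, and the $\zeta_t^j\sim\mathcal N(0,P_r-P)$ are fresh independent variables.

*Proof:* The Kalman update of each component gives

$$\tilde\pi_t=\sum_m\tilde\nu_t(m)\,\mathcal N(F_rm+G_rY_t,P_r).$$

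A further update on $Z_t^j$ turns the component indexed by $m$ into $\mathcal N(Fm+G(Y_t,Z_t^j),P)$.

Generate $Z_t^j$ by first selecting a component $m_t^j\sim\tilde\nu_t$. By the laws of total expectation and covariance within that component, $Fm_t^j+G(Y_t,Z_t^j)$ is Gaussian with mean $F_rm_t^j+G_rY_t$ and covariance $P_r-P$. Subtracting $Fm_t^j$ gives (3). ∎

Thus every component has the complete-data covariance. The uncertainty due to missing data is carried only by the spread of the centers.

## IV. MIPF Divergence Analysis

Throughout this section we assume (A1)–(A3). After a linear change of coordinates, $\|F\|\le\rho<1$. We allow a deterministic number $M_t$ of imputations at time $t$ and put $L_t=\log(2\max_{s\le t}M_s)$, with $M_0=1$.

Let $\mathcal R$ be the $\sigma$-field of all the patterns. Let $\mathcal F_t$ be generated by $\mathcal R$ and all other randomness through time $t$.

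### A. Width of the Mixture

Let $D_t$ be the diameter of $\mathcal M_t$. Then $D_0=0$ and

$$D_t\le\rho D_{t-1}+C\max_{j,k}|Z_t^j-Z_t^k|, \tag{4}$$

where the maximum is zero at complete times. The next bound does not involve the distance between the filter and the signal.

*Lemma 2:* There is a stationary, $\mathcal R$-measurable sequence $\Theta_t<\infty$, with $\Theta_t\le e^{o(|t|)}$ almost surely, such that

$$\mathbb E[D_t\mid\mathcal F_n]\le D_n+\Theta_tL_t,\qquad t\ge n,$$

whenever $n=0$ or $R_{n+1}\ne\emptyset$. If the empty pattern has probability zero, $\Theta_t$ is a constant.

*Proof:* Suppose that $r=R_{n+1}\neq\emptyset$, and condition on $\mathcal F_n$ and $W_{n+1}$. Then $Y_{n+1}=y_0+V$, with $y_0$ fixed and $V\sim\mathcal N(0,\Gamma_r)$. Put $\phi(m)=S_r^{-1}H_rAm$. We have

$$\tilde\nu_{n+1}(m)\propto c(m)e^{\langle Y_{n+1},\phi(m)\rangle},$$

where $c(m)$ does not depend on $V$. Define

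$$\Lambda(y)=\log\sum_mc(m)e^{\langle y,\phi(m)\rangle},\qquad\bar\Lambda(y)=\mathbb E\Lambda(y+V).$$

The gradient of $\Lambda$ lies in the convex hull of $\phi(\mathcal M_n)$, which has diameter at most $CD_n$. For any point $\phi_0$ of that hull, Gaussian integration by parts gives

$$\nabla^2\bar\Lambda(y)=\mathbb E\big[(\nabla\Lambda(y+V)-\phi_0)V^\top\big]\Gamma_r^{-1}.$$

Hence $\|\nabla^2\bar\Lambda\|\le CD_n$ everywhere.

The centered log moment generating function of $\phi$ under $\tilde\nu_{n+1}$ is

$$\Lambda(Y_{n+1}+b)-\Lambda(Y_{n+1})-\langle b,\nabla\Lambda(Y_{n+1})\rangle.$$

By Taylor's formula for $\bar\Lambda$, its expectation is at most $CD_n|b|^2$. By (A3), $Am$ is a fixed linear function of $\phi(m)$. Writing $\bar m$ for the mean of $\tilde\nu_{n+1}$, we obtain

$$\mathbb E\Big[\log\sum_m\tilde\nu_{n+1}(m)e^{\langle b,A(m-\bar m)\rangle}\,\Big|\,\mathcal F_n\Big]\le CD_n|b|^2. \tag{5}$$

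For $n=0$ this holds with any pattern, because $\mathcal M_0$ is a single point.

Now consider a block $n+1,\dots,t$ of length $l$ in which every pattern after the first is empty. Condition on $\mathcal F_n,W_{n+1},V_{n+1}$. By mean preservation, each $Z_t^j$ has the predictive law obtained by propagating $\tilde\pi_{n+1}$ to time $t$. This is the law of

$$z_0+A'A(m-\bar m)+\chi,$$

where $z_0$ is fixed, $m\sim\tilde\nu_{n+1}$, and $\chi$ is an independent centered Gaussian. The norms of $A'$ and $\operatorname{Cov}\chi$ are at most $C^l$.

For a signed coordinate vector $e$ and an $\mathcal F_n$-measurable $\beta>0$, bound a maximum of exponentials by their sum. Jensen's inequality and (5) give

$$\mathbb E\big[\max_j\langle e,Z_t^j-z_0\rangle\mid\mathcal F_n\big]\le L_t/\beta+C^l\beta(1+D_n).$$

This uses only the marginal laws of the imputations. Optimize over $\beta$, sum over $e$, and apply (4) along the block. With $\rho'=(1+\rho)/2$,

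$$\mathbb E[D_t\mid\mathcal F_n]\le\rho D_n+C^l\sqrt{(1+D_n)L_t}\le\rho'D_n+C_1^{\,l}L_t. \tag{6}$$

Start a new block at each nonempty pattern. Let $l_{t,0},l_{t,1},\dots$ be the block lengths counted backward from $t$, with the first block cut at $t$. They are geometric variables. Iterating (6), with $C_1\ge1$, proves the claim for

$$\Theta_t=\sum_{i\ge0}\rho'^{\,i}C_1^{\,l_{t,i}}.$$

For small $\varepsilon>0$, subadditivity of $x^\varepsilon$ gives $\mathbb E\Theta_t^\varepsilon<\infty$. The Borel–Cantelli lemma then gives the growth bound. If no pattern is empty, all the lengths equal one. ∎

### B. Products of the Error Matrices

We use the multiplicative ergodic theorem in the following form [16], which allows singular matrices. Almost surely, $(\Phi_{n+k,n}^\top\Phi_{n+k,n})^{1/(2k)}$ converges as $k\to\infty$. The eigenvalues of the limit and their multiplicities are deterministic. The growth rate of a nonzero vector is the logarithm of the largest eigenvalue on whose eigenspace it has a nonzero projection.

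*Lemma 3:* Suppose that $\lambda>0$. There are stationary, $\mathcal R$-measurable proper subspaces $E_n$ of constant dimension with $F_{R_{n+1}}^{-1}(E_{n+1})=E_n$. For each $\varepsilon>0$ there are finite, stationary, $\mathcal R$-measurable $B_n,J_n$, with $B_n=e^{o(n)}$, such that for all $t\ge n$ and all $x$,

$$\|\Phi_{t,n}\|\le B_ne^{(\lambda+\varepsilon)(t-n)}, \tag{7}$$

$$\operatorname{dist}(\Phi_{t,n}x,E_t)\ge J_n^{-1}e^{(\lambda-\varepsilon)(t-n)}\operatorname{dist}(x,E_n). \tag{8}$$

*Proof:* Let $E_n$ consist of the vectors with growth rate below $\lambda$, and choose $\mu<\lambda$ above all their rates. The invariance is immediate. The leading singular subspace of $\Phi_{t,0}$ converges to $E_0^\perp$. Hence $|\Phi_{t,0}x|=e^{\lambda t+o(t)}$, uniformly over unit vectors $x\perp E_0$. Set

$$B_n=\sup_{k\ge0}e^{-(\lambda+\varepsilon/2)k}\|\Phi_{n+k,n}\|,\qquad B_n'=1\vee\sup_{k\ge0}e^{-\mu k}\big\|\Phi_{n+k,n}|_{E_n}\big\|.$$

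Then (7) holds, and $B_n\le CB_{n+1}$. The increments $\log B_n-\log B_{n+1}$ are thus bounded above, so $n^{-1}\log B_n$ has an almost sure limit by the ergodic theorem. The limit is zero by stationarity. The same argument applies to $B_n'$.

For a unit vector $x\perp E_0$, split $\Phi_{t,0}x$ along $E_t^\perp$ and $E_t$. This gives

$$|\Phi_{2t,0}x|\le B_te^{(\lambda+\varepsilon/2)t}\operatorname{dist}(\Phi_{t,0}x,E_t)+B_t'e^{\mu t}\|\Phi_{t,0}\|.$$

The left side is $e^{2\lambda t+o(t)}$, and the last term has smaller exponential order. This proves (8) for $n=0$ and large $t$. The remaining times are absorbed into $J_0$, because the induced map $\mathbb R^d/E_0\to\mathbb R^d/E_t$ is injective. Stationarity gives the result for all $n$. ∎

### C. Almost Sure Divergence of the MIPF

*Theorem 1:* Assume (A1)–(A3) and $N=\infty$.

(a) If $\lambda<0$, then for every constant $M$ the family $\{\hat X_t-X_t\}_{t\ge0}$ is tight.

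(b) If $\lambda>0$, then for every constant $M$, almost surely,

$$\lim_{t\to\infty}\frac1t\log|\hat X_t-X_t|=\lambda. \tag{9}$$

(c) If $\lambda>0$ and $\log M_t\le Ce^{ct}$ for some $0\le c<\lambda$, then (9) holds with positive probability.

*Proof:* Let $c_t\in\mathcal M_t$ be the center that always uses the first imputation, and put $e_t=c_t-X_t$. Then $|\hat X_t-c_t|\le D_t$. With $r=R_t$, (1) and (3) give

$$e_t=F_re_{t-1}+b_t,\qquad b_t=\eta_t+\zeta_t^1+(F_r-F)(m_t^1-c_{t-1}), \tag{10}$$

where $\eta_t=G_rV_{t,r}-(I-G_rH_r)W_t$. In particular,

$$\mathbb E[|b_t|\mid\mathcal F_{t-1}]\le C(1+D_{t-1}),$$

and $b_t=\eta_t$ at complete times.

For (a), Lemma 2 gives

$$\mathbb E[|\hat X_t-X_t|\mid\mathcal R]\le C\log(2M)\Big(\Theta_t+\sum_{s=-\infty}^t\|\Phi_{t,s}\|(1+\Theta_{s-1})\Big).$$

The backward products also have exponent $\lambda$, by [15] applied to the transposes. The right side is therefore finite and stationary, which proves tightness.

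For (b) and (c), take $c=0$ in case (b). Lemma 2 and the Borel–Cantelli lemma give $D_t+|b_t|\le e^{ct+o(t)}$ almost surely. By (7) and (10), $\limsup t^{-1}\log|e_t|\le\lambda$. It remains to prove the lower bound for $e_t$.

Fix $\varepsilon\in(0,\lambda-c)$ and put

$$\Xi_n=\sum_{s>n}e^{-(\lambda-\varepsilon)(s-n)}|b_s|.$$

The induced maps $\mathbb R^d/E_n\to\mathbb R^d/E_s$ are bijective, so there are vectors $x_s$ with $\Phi_{s,n}x_s-b_s\in E_s$. By (8), $\sum_{s>n}\operatorname{dist}(x_s,E_n)\le J_n\Xi_n$. Moreover,

$$e_t\equiv\Phi_{t,n}\Big(e_n+\sum_{n<s\le t}x_s\Big)\pmod{E_t}.$$

On the event $\mathcal A_n=\{\operatorname{dist}(e_n,E_n)>J_n\Xi_n\}$, the vector in parentheses stays a positive distance from $E_n$. Applying (8) with arbitrarily small $\varepsilon$ shows that $\mathcal A_n$ implies (9).

Call $n\ge d$ *regular* if $R_{n-d+1},\dots,R_{n+1}$ are all complete. At such a time, $D_n\le D_{n-d}$. Given $\mathcal F_{n-d}$, the vector $e_n$ is Gaussian with covariance

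$$\sum_{i<d}F^iP_\circ(F^i)^\top,\qquad P_\circ=\operatorname{Cov}\eta_n=P-FPF^\top.$$

This covariance is positive definite. Indeed, by the Cayley–Hamilton theorem, a vector in its kernel is annihilated by $\sum_{i\ge0}F^iP_\circ(F^i)^\top=P$. Projecting on a normal to $E_n$, we find a deterministic decreasing function $q>0$ with

$$\mathbb P(\operatorname{dist}(e_n,E_n)>x\mid\mathcal F_{n-d})\ge q(x)\quad\text{for all }x\ge0.$$

Lemma 2 also gives $\mathbb E[\Xi_n\mid\mathcal F_n]\le C(D_{n-d}+\Theta_n^*)$, where

$$\Theta_n^*=\sum_{s>n}e^{-(\lambda-\varepsilon)(s-n)}(1+\Theta_{s-1}L_{s-1})<\infty.$$

By Markov's inequality, at regular times,

$$\mathbb P(\mathcal A_n\mid\mathcal F_{n-d})\ge\tfrac12\,q\big(2CJ_n(D_{n-d}+\Theta_n^*)\big)>0. \tag{11}$$

Together with (A2), this proves (c).

For constant $M$, the sequence $\Theta_n^*$ is stationary. By ergodicity there is a constant $b$ such that, almost surely, infinitely many regular $n$ satisfy $J_n+\Theta_n^*+\Theta_{n-d}\le b$. These times are $\mathcal R$-measurable, and along them $\mathbb E[D_{n-d}\mid\mathcal R]\le b\log(2M)$. Fatou's lemma gives $\liminf D_{n-d}<\infty$ along them.

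By (11), the conditional probability of (9) given $\mathcal F_n$ almost surely does not tend to zero. Lévy's zero–one law proves (b). ∎

As an illustration, take a scalar state with $A>1$ and one sensor that is missing with probability $p$. Then $\lambda=p\log A+(1-p)\log F$, and $F\to1/A$ as $Q\to0$. The critical missing rate therefore tends to $1/2$ for every $M$. By comparison, the optimal filter has bounded mean square error whenever $p<A^{-2}$ [8].

## V. Performance Analysis

### A. A Model With a White Noise Signal

Let $\xi_1,\xi_2,\dots$ be iid $\mathcal N(0,1)$ and let $X_t=(\xi_t,\xi_{t-1})$. For $\theta>2$ and $\sigma>0$, consider the two sensors

$$U_{t,1}=\xi_t-\theta\xi_{t-1}+V_{t,1},\qquad U_{t,2}=\xi_t-\xi_{t-1}+\sigma V_{t,2}, \tag{12}$$

with independent standard normal noises. The first sensor is always available. The second is missing with probability $p\in(0,1)$. The transition kernel is Feller, although it has no Lebesgue density.

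Put $w=\sigma^{-2}$ and $\gamma=1+(\theta-1)^2$. If $\xi_{t-1}$ has prior variance $v'$, the precision matrix of $X_t$ after a complete update is

$$\begin{pmatrix}2+w&-(\theta+w)\\-(\theta+w)&1/v'+\theta^2+w\end{pmatrix}.$$

Hence the variance of $\xi_t$ evolves by

$$v'\mapsto\frac{1+(\theta^2+w)v'}{2+w+(\theta^2+\gamma w)v'}. \tag{13}$$

This Möbius map has positive coefficients, so its iterates converge geometrically to its positive fixed point $v$. We start the model in this steady state.

Both $F$ and $F_{\{1\}}$ have a zero second column. Their upper left entries are, respectively,

$$f=\frac{\theta+w}{1/v+\theta^2+w}<1,\qquad a=\frac\theta S,\qquad\text{where }S=2+\theta^2v.$$

Conditions (A1) and (A2) follow. Condition (A3) holds because $A$ has rank one and the first sensor involves $\xi_{t-1}$. Writing $\kappa_t=a$ at incomplete times and $\kappa_t=f$ at complete times, we have

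$$\lambda=\mathbb E\log\kappa_t=p\log a+(1-p)\log f. \tag{14}$$

As $\sigma\to0$, (13) gives $v\sim(\gamma w)^{-1/2}$. Thus $f\to1$, $a\to\theta/2$ and $\lambda\to p\log(\theta/2)>0$.

Consequently, **for every missing rate $p\in(0,1)$ there is a model (12) in which the infinite-particle MIPF diverges exponentially for every $M$.** The constant estimate $0$ of $\xi_t$ has mean square error one in all these models. For $\theta=4$, the critical rate given by (14) is about $13\%$ when $\sigma=0.03$ and about $1.4\%$ when $\sigma=0.003$.

### B. Number of Imputations Needed

At an incomplete time, the first coordinates of $\eta_t$ and $\zeta_t^j$ have variances

$$\tau^2=S^{-2}+(1-S^{-1})^2,\qquad\omega^2=1-S^{-1}-v,$$

respectively. If $\lambda>0$, then $a>1$, and we define

$$\alpha=\frac{\omega^2a^2}{\tau^2(a-1)^2}.$$

Let $\hat\xi_t$ be the first coordinate of $\hat X_t$.

*Theorem 2:* Consider (12) with $\lambda>0$ and $N=\infty$. For every $\beta>\alpha$, as $M\to\infty$,

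$$\mathbb P\big(|\hat\xi_t-\xi_t|\ge e^{\lambda t/2}\text{ for all }t\ge M^\beta\big)\to1,\qquad\inf_{t\ge M^\beta}\mathbb E\|\pi_t-\psi_t\|\to1.$$

For every $p\in(0,1)$ and $\varepsilon>0$, one can choose $\theta$ and $\sigma$ with $\lambda>0$ and $\alpha<1+\varepsilon$.

*Proof:* We work with first coordinates only. Unless stated otherwise, we do not condition on future patterns. Put

$$\ell_t^+=\min\mathcal M_t-\xi_t,\qquad\ell_t^-=\xi_t-\max\mathcal M_t,\qquad\zeta_t^*=\max_j|\zeta_t^j|.$$

Since $a>f>0$, (3) implies

$$\ell_t^\pm\ge\kappa_t\ell_{t-1}^\pm\pm\eta_t-\zeta_t^*. \tag{15}$$

Choose $k=O(\log\log M)$ with $f^k\log^2M\le1$ and $a^{k-1}\ge\log M$. Place $n=\lfloor M^\beta/(8k)\rfloor$ consecutive windows of length $2k$ in $[0,M^\beta/4]$. Call a window *good* if the centers have width at most $\log^2M$ at its start. Lemma 2 bounds the expected width by $C\log M$. With probability tending to one, at least half the windows are therefore good.

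In a good window, require the first $k$ patterns to be complete. The width is then at most one, so one of $\ell^\pm$ is at least $-1$. By symmetry, suppose it is $\ell^+$. Put $z=\omega\sqrt{2\log(4kM)}$ and require the following:

- The next $k$ patterns are incomplete.
- We have $\zeta^*\le z$ at all these times. By a union bound, this has probability at least $1/2$.
- The first $\eta$ is at least $az/(a-1)+a+1$, and the others are nonnegative.

By (15), the quantity $\ell^+-z/(a-1)$ is at least one after the first incomplete step. Each later step multiplies it by at least $a$. The window thus ends with $\ell^+\ge\log M$.

By the Gaussian tail estimate, these requirements have conditional probability at least $q_M=M^{-\alpha-o(1)}$. The probability that $\lceil n/2\rceil$ good windows occur and all fail is at most $(1-q_M)^{n/2}$, which tends to zero. Hence, with probability tending to one, the first time $t_0$ with $\max(\ell_{t_0}^+,\ell_{t_0}^-)\ge\log M$ satisfies $t_0\le M^\beta/4$.

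Let $\Pi_t=\prod_{t_0<s\le t}\kappa_s$. For the sign attaining this maximum, (15) gives

$$\ell_t^\pm\ge\Pi_t\Big(\log M-\sum_{s>t_0}\frac{|\eta_s|+\zeta_s^*}{\Pi_s}\Big).$$

Given the past at $t_0$ and all the patterns, the sum has mean at most $C\sqrt{\log M}\sum_{s>t_0}\Pi_s^{-1}$. The last series is almost surely finite, and its law does not depend on $M$. So the expression in parentheses exceeds one with probability tending to one.

By the strong law, also with probability tending to one, $\Pi_t\ge e^{2\lambda(t-t_0)/3}\ge e^{\lambda t/2}$ for all $t\ge M^\beta$. On these events every center is at distance at least $e^{\lambda t/2}$ from $\xi_t$, on the same side. This proves the first limit.

For the second limit, use the set $\{x:|x_1-\xi_t|\le e^{\lambda t/4}\}$. Uniformly in $t\ge M^\beta$, its expected mass under $\pi_t$ tends to zero. Its expected mass under $\psi_t$ tends to one, because $\xi_t$ and the first marginal of $\mathbb E\psi_t$ are both standard normal.

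Finally, $\omega^2$ and $\tau^2$ both tend to $1/2$ as $\sigma\to0$. Thus $\alpha\to\theta^2/(\theta-2)^2$. Take $\theta$ large and then $\sigma$ small. ∎

The next result shows that the exponent cannot be reduced below one, even in nonlinear models.

*Theorem 3:* In the general model of Section II, let $\pi_0$ be the law of $X_0$, and suppose that $\sup_t\mathbb Ee^{c|U_t|}<\infty$ for some $c>0$. For $N=\infty$, $M\ge2$ and all $t$,

$$\mathbb E\|\pi_t-\psi_t\|\le C\sqrt{\frac{t(\log M)^{d_u}}{M}}.$$

*Proof:* Let $\mathbb P$ be the joint law of the signal, patterns, available readings and imputations through time $t$. Define $\mathbb Q$ in the same way, with one change. At every incomplete time, one uniformly chosen imputation is replaced by the true missing reading $Z_s$. Its position is not recorded.

Given the past, $X_s$, $R_s$ and $Y_s$, the density of the imputations under $\mathbb Q$ relative to $\mathbb P$ is

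$$\Lambda_s=\frac1M\sum_j\frac{g_{\bar R_s}(Z_s^j\mid X_s)}{h_s(Z_s^j)}.$$

By Bayes' rule, (2) and induction, $\pi_s$ is the $\mathbb Q$-conditional law of $X_s$ given the patterns, available readings and imputations through time $s$. The corresponding law under $\mathbb P$ is $\psi_s$. The triangle inequality and Pinsker's inequality give

$$\mathbb E\|\pi_t-\psi_t\|\le2\|\mathbb P-\mathbb Q\|\le\Big(2\sum_{s\le t}\mathbb E_{\mathbb Q}\log\Lambda_s\Big)^{1/2},$$

with $\Lambda_s=1$ at complete times.

Let $\bar g$ bound the likelihoods. Each ratio in $\Lambda_s$ other than the replaced one has conditional mean one. Under $\mathbb Q$, the true reading has conditional density $h_s$ given the data available just before imputation. By Jensen's inequality,

$$\mathbb E_{\mathbb Q}\log\Lambda_s\le\mathbb E_{\mathbb Q}\int h_s\log\Big(1+\frac{\bar g}{Mh_s}\Big)dz.$$

Choose $b=C\log M$ so that $\int_{|z|>b}e^{-c|z|}dz\le1/M$. Use $\log(1+x)\le x$ for $|z|\le b$. Outside this ball, use $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality. The right side is at most

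$$\frac{C(\log M)^{d_u}}M+\frac CM\Big(\mathbb E_{\mathbb Q}\int h_s(z)e^{c|z|}dz\Big)^{1/2}.$$

The last expectation is at most $\mathbb Ee^{c|U_s|}$. Summing over $s$ completes the proof. ∎

### C. Finitely Many Particles

We return to (12) with $\lambda>0$ and fix $M$. Let $\mu_t$ be the first marginal of the filter. For finite or infinite $N$, the pair $(\xi_t,\mu_t)$ is a time-homogeneous Markov chain.

Fix $B\ge1$ and $\delta\in(0,1)$. Call the pair, or the time $t$, *admissible* if

$$|\xi_t|\le B\quad\text{and}\quad\mu_t([-B,B])\ge\delta.$$

Constants may now depend on $M$, $B$ and $\delta$. We first need an escape estimate that does not assume a Gaussian initial law.

*Lemma 4:* There are $n_0$ and $c>0$ such that, from every admissible initial pair, the filter with $N=\infty$ satisfies

$$\mathbb P\big(\mu_t([-B,B])<\delta/2\text{ for all }t\ge n_0\big)\ge c.$$

*Proof:* **Step 1: Comparison with steady state.** A *record* $u$ consists of the available readings and one imputation from each incomplete time. The filter $\pi_t$ is a mixture of the posteriors given these records, with prior $\mu_0$ for $\xi_0$. Likewise, $\tilde\pi_t$ is a mixture of the posteriors given $Y_t$ and a record through time $t-1$.

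Let $\Upsilon_t$ be one plus the sum of the absolute values of all available and imputed readings through time $t$. We claim that, for some $\rho<1$, each component of $\pi_t$ is within Wasserstein-1 distance

$$C\rho^t\Upsilon_t \tag{16}$$

of the Gaussian computed from the same data by the steady-state Kalman filter started at zero. For $\tilde\pi_t$, the same holds with $\Upsilon_{t-1}+|Y_t|$ in place of $\Upsilon_t$.

The two cases have the same proof, so write $\Upsilon$ for the relevant quantity. Condition first on $\xi_0=x$. By (13), the Kalman variances and gains converge geometrically to their steady-state values. Since $f<1$, the conditional Gaussian is within distance $C\rho^t(|x|+\Upsilon)$ of the steady-state one.

The innovation at time $s$ is affine in $x$, with slope $O(\rho^s)$ and intercept $O(\Upsilon)$. The likelihood of $x$ is therefore proportional to $\exp(-\iota x^2/2+hx)$, with

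$$\theta^2/2\le\iota\le C,\qquad|h|\le C\Upsilon.$$

The lower bound on $\iota$ comes from $U_{1,1}$ alone. The normalizing constant is at least $\delta e^{-\iota B^2/2-|h|B}$. Thus the posterior density relative to $\mu_0$ is at most $Ce^{-\iota x^2/4}$ for $|x|\ge\max(B,8|h|/\iota)$. The posterior mean of $|x|$ is then at most $C\Upsilon$, which proves (16).

**Step 2: Recursions.** Let $m_t(u)$ be the steady-state estimate of $\xi_t$ from the record $u$. Put $\ell_t=\min_um_t(u)$ and $\bar\ell_t=\max_u|m_t(u)|$. Note that $\bar\ell_t\le C\Upsilon_t$.

An imputation is generated by selecting a record and drawing from its predictive law. By Step 1, this draw can be coupled to the corresponding steady-state draw of Lemma 1 with mean absolute error at most $C\rho^t(\Upsilon_{t-1}+|Y_t|)$. Collect these errors, the Gaussian noises and $|Y_t|$ into a variable $\epsilon_t\ge0$. Then (3) gives

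$$\ell_t\ge\kappa_t\ell_{t-1}-\epsilon_t,\qquad\bar\ell_t\le\kappa_t\bar\ell_{t-1}+\epsilon_t,\qquad\Upsilon_t\le\Upsilon_{t-1}+C(\bar\ell_{t-1}+\epsilon_t), \tag{17}$$

$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]\le C(1+|\xi_{t-1}|+\rho^t\Upsilon_{t-1}). \tag{18}$$

In particular, for each fixed $t$, $\mathbb E\Upsilon_t$ is bounded uniformly over admissible initial pairs.

**Step 3: Control of the future errors.** Fix a time $n$, to be chosen below, and put $\Pi_t=\prod_{n<s\le t}\kappa_s$. Since $\log\Pi_t=\lambda t+o(t)$, there is a constant $b$, independent of $n$, such that with probability at least $1/2$,

$$\sum_{t>n}\Pi_t^{-1}\le b,\qquad\sum_{t>n}\rho^{t-n}\sum_{s=n}^t\frac{\Pi_s}{\Pi_t}\le b. \tag{19}$$

Assume (19) and $|\xi_n|\le1$. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $\Xi_T=\sum_{n<t\le T}\mathbb E_n\epsilon_t/\Pi_t$. For $n<t\le T$, (17) gives

$$\mathbb E_n\Upsilon_t\le C(\Upsilon_n+\Xi_T)\sum_{s=n}^t\Pi_s .$$

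Substitution in (18) yields $\Xi_T\le Cb+Cb\rho^n(\Upsilon_n+\Xi_T)$. For large $n$ the last $\Xi_T$ can be absorbed on the left. Let $T\to\infty$ and apply Markov's inequality. With conditional probability at least $1/2$,

$$\sum_{t>n}\frac{\epsilon_t+\rho^t\Upsilon_t}{\Pi_t}\le C_2(1+\rho^n\Upsilon_n), \tag{20}$$

where $C_2$ does not depend on $n$.

**Step 4: Escape.** With probability at least $1/2$, $\Upsilon_{n-1}+|\xi_{n-1}|$ is below a constant depending on $n$. Require in addition that $R_n$ be complete, that $|\xi_n|,|V_{n,1}|\le1$, and that $V_{n,2}\in[x,x+1]$.

The gain from the second reading to the estimate of $\xi_n$ is positive, being a positive multiple of $1/v+\theta^2-\theta$. Hence

$$\ell_n\ge c_3x-C_n',\qquad\Upsilon_n\le C_3x+C_n',$$

where $c_3>0$ and $C_3$ do not depend on $n$ or $x$, and $C_n'$ does not depend on $x$.

Given $\varepsilon\in(0,1/2)$, choose first $n$ and then $x$ large. We can arrange that the right side of (20) is at most $\varepsilon\ell_n$ and that $\ell_n\ge4bB/\varepsilon$. Then (17), (19) and (20) imply, for all $t>n$,

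$$\ell_t\ge\Pi_t\ell_n/2\ge2B/\varepsilon,\qquad\rho^t\Upsilon_t\le2\varepsilon\ell_t.$$

By (16) and Markov's inequality,

$$\mu_t([-B,B])\le C(1+\rho^t\Upsilon_t)/\ell_t\le C\varepsilon.$$

This is below $\delta/2$ for small $\varepsilon$. All the required events occur together with probability bounded below, uniformly in the initial pair. Take $n_0=n+1$. ∎

*Lemma 5:* Fix $T_0$. The filters $\pi^N$ and $\pi$, started from the same admissible pair, can be coupled so that for $t\le T_0$ and every measurable $|\varphi|\le1$,

$$\mathbb E|\pi_t^N(\varphi)-\pi_t(\varphi)|\to0\quad\text{as }N\to\infty.$$

The convergence is uniform in $\varphi$ and in the initial pair.

*Proof:* First generate the signal, data and infinite-particle filter, and let $\mathcal H$ be their $\sigma$-field. Run the particle filter with fresh randomness, drawing each imputation by maximal coupling with the corresponding imputation of $\pi$. For random measures, define

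$$d(\mu,\mu')=\sup_\varphi\mathbb E|\mu(\varphi)-\mu'(\varphi)|,$$

where the supremum is over $\mathcal H$-measurable random functions $|\varphi|\le1$.

Prediction does not increase $d$, and sampling adds at most $N^{-1/2}$. A Bayes update with a bounded $\mathcal H$-measurable likelihood $g$ has error at most

$$\min\Big\{2,\ \frac{|(\mu'-\mu)(g\varphi)|+|(\mu'-\mu)(g)|}{\mu(g)}\Big\}.$$

Take $\mu$ to be the infinite-particle measure. The reciprocals $1/\mu(g)$ are tight, uniformly in the initial pair. This follows from admissibility at the first update, and afterward from (16), the tightness of $\Upsilon_{T_0}$, and the positivity and continuity of the likelihoods. Each such update therefore preserves uniform convergence in $d$.

For the imputation densities, $\mathbb E|h_t^N(z)-h_t(z)|\le C\,d(\tilde\pi_t^N,\tilde\pi_t)$ at every $z$. The imputations of $\pi$ are uniformly tight, so $\mathbb E\int(h_t-h_t^N)_+\,dz\to0$ uniformly. All $M$ imputations thus agree with probability tending to one. On that event, the preceding Bayes estimate applies to each term of (2). Induction on $t$ completes the proof. ∎

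*Theorem 4:* Consider (12) with $\lambda>0$. For every fixed $M$ and every $B_0<\infty$,

$$\lim_{N,T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\pi_t^N(|x_1|\le B_0)=0,$$

where $N$ and $T$ may tend to infinity at any relative rate. In contrast, $\mathbb E\,\psi_t(|x_1|\le B_0)=\mathbb P(|\xi_1|\le B_0)$ for all $t\ge1$.

*Proof:* Fix $B\ge\max(1,B_0)$, $\delta\in(0,1)$ and $T_0>n_0$. Call an admissible time $s$ *final* if none of the times $s+n_0,\dots,s+T_0$ is admissible. By Lemmas 4 and 5 and the Markov property, for all large $N$ each admissible time is final with conditional probability at least $c/2$.

A window of $T_0$ consecutive times contains at most $n_0$ final times, since all of them lie within $n_0-1$ steps of the first. The expected number of admissible times in the window is therefore at most $2n_0/c$. Also,

$$\mathbb E\,\pi_t^N(|x_1|\le B_0)\le\delta+\mathbb P(|\xi_t|>B)+\mathbb P(t\text{ is admissible}).$$

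The upper limit of the time average is thus at most $\delta+\mathbb P(|\xi_1|>B)+2n_0/(cT_0)$. Let $T_0\to\infty$, and then let $\delta\to0$ and $B\to\infty$. The identity for $\psi_t$ is the tower property. ∎

## VI. Conclusion

We showed that the fixed-time convergence of the MIPF does not extend uniformly in time. Under (A1)–(A3), the infinite-particle filter has the same divergence threshold for every number of imputations, and this threshold can be arbitrarily low for a white noise signal. In the worst case over models with bounded likelihoods and exponentially tailed observations, the number of imputations that this filter needs over a horizon $T$ has polynomial exponent exactly one. In our example with $M$ fixed, increasing the number of particles drives the time-averaged filter out of every bounded set.

The threshold theorem does not cover $\lambda=0$ or sensors that violate (A3). The exponent one in Theorem 2 is approached by a family of models, and we have not shown that a single model attains it.
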